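# Loss of norm convergence in a hybrid algorithm with growing powers in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hao's hybrid algorithm applies the $n$th power of a mapping at its $n$th step and converges weakly. We show that these powers can destroy norm convergence that the mapping already has. In every infinite-dimensional real Hilbert space, and for every admissible choice of control sequences, we construct a firmly nonexpansive mapping whose Picard and Mann iterates converge in norm from every starting point, while one orbit of the algorithm has no norm convergent subsequence. Such an example still exists if $n$ is replaced by any unbounded sequence of exponents with increments $0$ or $1$, and none exists for bounded exponents. We also prove that the algorithm converges in norm for every odd nonexpansive mapping. In these results the equilibrium and variational inequality data are zero.

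**Keywords:** hybrid algorithm; modified Mann iteration; firmly nonexpansive mapping; odd mapping; norm convergence

## 1 Introduction

Iterative methods for fixed point and equilibrium problems usually come with a guarantee of weak convergence. In infinite dimensions this does not make the distance to the solution set small, so it matters whether the convergence also holds in norm. Hao [1] studied the algorithm

$$\begin{cases} F(z_n,z)+\langle Ax_n,z-z_n\rangle+\frac1{r_n}\langle z-z_n,z_n-x_n\rangle\ge0,\quad\forall z\in C,\\ y_n=P_C(z_n-s_nBz_n),\\ x_{n+1}=\alpha_nx_n+\alpha_n'\big(\beta_ny_n+(1-\beta_n)S^ny_n\big)+\alpha_n''e_n,\end{cases}\tag{1.1}$$

and proved its weak convergence to a common solution of a generalized equilibrium problem, a variational inequality and a fixed point problem for $S$. The powers $S^n$ go back to Schu [2]. Kim and Xu [3] used them for asymptotically strict pseudocontractions.

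Genel and Lindenstrauss [4] showed that the ordinary Mann iteration need not converge in norm. Hundal [5] did the same for alternating projections, and further examples are in [6]. Recently, Bauschke and Tung [7] showed that even the Cesàro means of firmly nonexpansive iterates can fail to converge in norm. In these examples the Picard iterates of an averaged mapping already fail to converge in norm. On the positive side, the Mann iteration converges in norm for odd nonexpansive mappings with a constant parameter [8], and for linear ones under the divergent series condition [9]. There are also comparison theorems that carry norm convergence from one process to another; see [10, 11].

One might therefore expect (1.1) to converge in norm at least when $S$ is firmly nonexpansive and $S^kx$ converges in norm for every $x$. Our aim is to show that this is false, even for $F=0$ and $A=B=0$. In our example every Mann iteration of $S$ converges in norm, so the failure is caused by the growth of the exponents. Slowing that growth does not help. In contrast, oddness of a nonexpansive $S$ does give norm convergence.

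Section 2 contains definitions and lemmas. Section 3 gives the example, two norm convergence theorems, and the consequences for (1.1).

## 2 Preliminaries

Let $H$ be a real Hilbert space and $C$ a nonempty closed convex subset of $H$. We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$. The mapping is *firmly nonexpansive* if

$$\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$$

on its domain. A mapping $S:C\to C$ is *odd* if $C=-C$ and $S(-x)=-Sx$.

We use three standard facts [12]. A nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point. If $S:C\to C$ is nonexpansive, then $I-S$ is demiclosed. The Picard iterates of a firmly nonexpansive mapping with a fixed point converge weakly to a fixed point.

In [1, Theorem 3.1], $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone, $\{e_n\}\subset C$ is bounded, and $S$ is an asymptotically $\kappa$-strict pseudocontraction with $\sum(k_n-1)<\infty$. Every nonexpansive mapping is of this type, for each $\kappa$ and with $k_n=1$. We call the control sequences *admissible* if they satisfy the restrictions of that theorem:

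- $\alpha_n,\alpha_n',\alpha_n''\in(0,1)$ have sum $1$, $\{\alpha_n\}$ is bounded away from $0$ and $1$, and $\sum\alpha_n''<\infty$;
- $0<\kappa<\beta_n$ and $\sup\beta_n<1$;
- $\{r_n\}$ and $\{s_n\}$ lie in compact subsets of $(0,2\alpha)$ and $(0,2\beta)$, respectively.

If $F=0$ and $A=B=0$, then (1.1) reads

$$x_{n+1}=(1-c_n)x_n+c_nS^nx_n+\alpha_n''(e_n-x_n),\qquad c_n=\alpha_n'(1-\beta_n).\tag{2.1}$$

For admissible sequences there is $a>0$ such that

$$a\le c_n\le1-a,\quad\forall n\ge1.\tag{2.2}$$

The choice $e_n=x_n$ removes the error term. More generally, for positive integers $m_n$ we consider

$$x_{n+1}=(1-c_n)x_n+c_nS^{m_n}x_n.\tag{2.3}$$

**Lemma 2.1** [13] *A firmly nonexpansive mapping from a nonempty subset of a Hilbert space into that space has a firmly nonexpansive extension to the whole space, with range in the closed convex hull of the original range.*

We need an approximate version of this lemma.

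**Lemma 2.2** *Let $(u_i,v_i)_{i\in\Lambda}$ be a nonempty family in $H\times H$, and let $\eta_i>0$ satisfy*

$$\big\langle v_i-v_j,(v_i-u_i)-(v_j-u_j)\big\rangle\le\eta_i+\eta_j,\quad\forall i,j\in\Lambda.$$

*Then there is a firmly nonexpansive $S:H\to\overline{\operatorname{conv}}\{v_i\}$ such that*

$$\|Sx-v_i\|^2\le\|x-u_i\|^2+4\eta_i,\quad\forall x\in H,\ i\in\Lambda.$$

*Proof* Let $\{f_i\}$ be the standard basis of $\ell^2(\Lambda)$. In $H\oplus\ell^2(\Lambda)$ put $\tilde u_i=(u_i,2\sqrt{\eta_i}f_i)$ and $\tilde v_i=(v_i,\sqrt{\eta_i}f_i)$. The hypothesis says that $\tilde u_i\mapsto\tilde v_i$ is firmly nonexpansive. Extend this mapping to $\tilde S$ by Lemma 2.1, and let $Sx$ be the $H$-component of $\tilde S(x,0)$. Then $S$ has the required range, and

$$\|Sx-Sy\|^2\le\|\tilde S(x,0)-\tilde S(y,0)\|^2\le\langle Sx-Sy,x-y\rangle.$$

Finally, $\|Sx-v_i\|\le\|\tilde S(x,0)-\tilde v_i\|\le\|(x,0)-\tilde u_i\|$. □

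The next lemma is a standard observation.

**Lemma 2.3** *Let $T_n:C\to C$ be nonexpansive. Suppose that every orbit $u_{n+1}=T_nu_n$, started at any index and any point, converges in norm. Then so does every sequence in $C$ with $\sum\|x_{n+1}-T_nx_n\|<\infty$.*

*Proof* The orbit with $u_N=x_N$ satisfies $\|x_n-u_n\|\le\sum_{i\ge N}\|x_{i+1}-T_ix_i\|$ for $n\ge N$. Hence $\{x_n\}$ is Cauchy. □

## 3 Main results

**Theorem 3.1** *Let $H$ be infinite-dimensional and let $\{c_n\}$ satisfy* (2.2). *Let $\{m_n\}$ be an unbounded sequence of positive integers with $m_{n+1}-m_n\in\{0,1\}$. Then there is a firmly nonexpansive mapping $S:H\to H$ with bounded range such that*

(i) *for every $z\in H$, $\{S^kz\}$ converges in norm to a fixed point of $S$;*

(ii) *for some $x_1\in H$, the sequence* (2.3) *has no norm convergent subsequence.*

Prescribing a mapping along a weakly null sequence and then extending it is an idea of [4], and curves play this role in [5, 7]. We prescribe $S$ approximately along two curves. The first carries the orbit in (ii). The second stays at an acute angle to the first, and its multiples shrink slowly to zero, which forces (i). The two prescriptions are compatible because of the second order correction created by the averaging in (2.3).

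*Proof* The construction has a parameter $\theta_0>0$, chosen sufficiently small in terms of $a$ and $m_1$. The constants in $O(\cdot)$ and $\lesssim$ depend only on $a$ and $m_1$. For vectors, $O(\cdot)$ refers to the norm.

**Step 1. The scales.** Put

$$\tau_1=0,\qquad\tau_{n+1}=\tau_n+c_nm_n,\qquad I_n=[\tau_n,\tau_n+m_n],\qquad q=\lceil1/a\rceil.$$

Since $I_n\subset[\tau_n,\tau_{n+q}]$, each interval of length one meets $O(1)$ of the $I_n$. Choose a nondecreasing $C^1$ function $D$ on $[0,\infty)$ with $D(\tau_n)=m_n$ and $DD'\lesssim1$. This is possible because $D$ has to increase by at most $1$ on $[\tau_n,\tau_{n+1}]$, whose length is at least $am_n$. Then $D\to\infty$ and

$$m_n\le D\le(1+q)m_n\quad\text{on }I_n.\tag{3.1}$$

Let $L_0=\log(1/\theta_0)$. Define $\theta$ and $L$ by $\theta(0)=\theta_0$, $L(0)=L_0$ and

$$\theta'=-6D\theta^3-\chi\theta^{11/5},\qquad L'=D\theta^2,\qquad\chi=\min\big\{1,(L-L_0-\sqrt D)_+\big\}.$$

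The solution exists on $[0,\infty)$, and $\theta$ is positive and decreasing. Put

$$\mu=D\theta^2=L',\qquad b=L^{-3/5},\qquad\lambda=\mu/L.$$

We have $(\theta^{-2})'\ge12D\gtrsim(D^3)'$ and $L'\le-\theta'/\the�ta$. Hence $\theta\to0$ and

$$D\lesssim\theta^{-2/3},\qquad\mu\lesssim\theta^{4/3},\qquad6\mu\theta\le-\theta'\lesssim\theta^{11/5},\qquad L_0\le L\le\log(1/\theta).\tag{3.2}$$

In particular, each fixed positive power of $\theta$ is bounded by a constant times any fixed power of $b$.

We claim that

$$L\to\infty,\qquad\int_0^\infty\theta^2\lesssim1.\tag{3.3}$$

If $L$ were bounded, then eventually $\chi=0$ and $(\log\theta)'=-6L'$, contradicting $\theta\to0$. Where $\chi=1$, we have $L'\lesssim\theta^{4/3}\le\theta^{-13/15}|\theta'|$, so the total increase of $L$ on that set is $O(1)$. Since $D$ is nondecreasing, it follows that $L-L_0\le\sqrt D+O(1)$. Thus $\theta^2=L'/D\lesssim L'/(1+L-L_0)^2$, which proves (3.3).

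As $b\theta\gtrsim\lambda=L'/L$, we also get

$$\int_0^\infty\lambda=\int_0^\infty b\theta=\infty,\qquad\int_0^\infty b^2\mu=5L_0^{-1/5}.\tag{3.4}$$

**Step 2. A summable error.** Let $J(\tau)=\{\sigma\ge0:|\sigma-\tau|\le\theta(\tau)^{-9/8}\}$. By (3.2), $(\theta^{-6/5})'=O(1)$ and $L'\lesssim\theta^{4/3}$. Since $9/8<6/5<4/3$, for small $\theta_0$ we have

$$\frac{\theta(\sigma)}{\theta(\tau)},\ \frac{b(\sigma)}{b(\tau)}\in\Big[\frac34,\frac43\Big],\qquad|L(\sigma)-L(\tau)|\le1,\quad\forall\sigma\in J(\tau).\tag{3.5}$$

By (3.1) and (3.2), $I_n\subset J(\tau)$ whenever $\tau\in I_n$. Define

$$\omega(\tau)=\sup_{\sigma\in J(\tau)}|\mu(\sigma)-\mu(\tau)|,\qquad\varepsilon=b^2\mu+b\theta^2+\omega.$$

Let $\mathcal T$ be a family of points of $[0,\infty)$ with $O(1)$ members in each unit interval. We show that

$$\sum_{\tau\in\mathcal T}\varepsilon(\tau)\lesssim L_0^{-1/5}.\tag{3.6}$$

The functions $D,\theta,L$ vary by bounded factors on unit intervals. So the first two terms of $\varepsilon$ are controlled by (3.3) and (3.4). Next, $\omega(\tau)\le\int_{J(\tau)}|\mu'|$, and a given $\sigma$ belongs to $J(\tau)$ for $O(\theta(\sigma)^{-9/8})$ members of $\mathcal T$. Therefore

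$$\sum_{\tau\in\mathcal T}\omega(\tau)\lesssim\int_0^\infty\big(\theta^{7/8}D'+D\theta^{-1/8}|\theta'|\big)\lesssim\int_0^\infty\big(\theta_0^{1/8}D^{-9/8}D'+\theta^{-19/24}|\theta'|\big)\lesssim\theta_0^{1/8}.$$

This gives (3.6).

**Step 3. Two curves.** Regard $L^2((0,\infty),e^{-\xi}d\xi;\mathbb C)$ as a real Hilbert space, and let $\gamma(s)$ be the function $\xi\mapsto e^{is\xi}$. Each derivative of $\gamma$ is bounded, $\gamma(s)\rightharpoonup0$ as $s\to\infty$, and

$$\langle\gamma(s),\gamma(s')\rangle=g(s-s'),\qquad g(s)=\frac1{1+s^2}.$$

Take copies $\gamma_1,\gamma_2$ of this curve in orthogonal subspaces of $H$. Put $\varphi_1(\tau)=\int_0^\tau b\theta$ and $\varphi_2(\tau)=\int_0^\tau\theta$, and define

$$P=\gamma_1\circ\varphi_1,\quad Q=\gamma_2\circ\varphi_2,\quad R=-\gamma_2''\circ\varphi_2,\qquad U=P+bQ,\quad Y=P+Q.$$

By (3.4), $P(\tau)$ and $Q(\tau)$ tend weakly to $0$.

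Let $h_0=a/(2+2q)$. A *state at time $\tau$* is a pair $(Z,W)$ of one of the following kinds, with all functions evaluated at $\tau$:

$$\begin{aligned}&\text{first kind:}&&Z=U,&&W=P'+bQ'+hb\mu R,&&h_0\le h\le\tfrac12;\\&\text{second kind:}&&Z=tY,&&W=tY'-t\lambda Y,&&0\le t\le1.\end{aligned}$$

A star will mark quantities belonging to a second state, at time $\tau_*$. We prove that any two states satisfy

$$\Delta:=\langle Z-Z_*,W-W_*\rangle\le O(\varepsilon+\varepsilon_*).\tag{3.7}$$

Write $d_i=\varphi_i(\tau)-\varphi_i(\tau_*)$. Since $b\theta$ and $\theta$ decrease,

$$\begin{aligned}\Gamma_1&:=\langle P',P_*\rangle+\langle P,P_*'\rangle=2|d_1|g(d_1)^2|b\theta-b_*\theta_*|\ge0,\\ \Gamma_2&:=\langle Q',Q_*\rangle+\langle Q,Q_*'\rangle=2|d_2|g(d_2)^2|\theta-\theta_*|\ge0.\end{aligned}$$

Also $\langle R,Q_*\rangle=-g''(d_2)$ and $\langle R,Q\rangle=2$.

Call the states *near* if $\tau_*\in J(\tau)$, and *far* otherwise. For far states, $|\tau-\tau_*|>\theta^{-9/8}$, and (3.5) implies $|\tau-\tau_*|\ge\frac12\theta_*^{-9/8}$ as well. Integrating $b\theta$ from either endpoint gives

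$$|d_2|\ge|d_1|\gtrsim\max\{b\theta^{-1/8},b_*\theta_*^{-1/8}\}.$$

Hence far states satisfy

$$g(d_1)+g(d_2)+|g''(d_2)|\lesssim\min\{b,b_*\}.\tag{3.8}$$

*Two states of the first kind.* Here

$$\Delta=-\Gamma_1-bb_*\Gamma_2+hb\mu\big(2b+b_*g''(d_2)\big)+h_*b_*\mu_*\big(2b_*+bg''(d_2)\big).$$

So (3.7) follows from (3.5) for near states and from (3.8) for far states.

*Two states of the second kind.* Here

$$\Delta=-tt_*(\Gamma_1+\Gamma_2)-\langle Z-Z_*,\lambda Z-\lambda_*Z_*\rangle.$$

For far states, $\Delta\le(\lambda+\lambda_*)(g(d_1)+g(d_2))$, and we use (3.8) and $\lambda\le b\mu$. For near states, $\Delta\le(\lambda_*-\lambda)\langle Z-Z_*,Z_*\rangle$, and $|\lambda-\lambda_*|\le\omega+2\mu/L^2\lesssim\varepsilon$.

*States of different kinds.* Let the starred state be of the second kind. Then

$$\Delta=2hb^2\mu-2t_*^2\lambda_*-t_*G,$$

where

$$G=\Gamma_1+b\big(\Gamma_2-h\mu g''(d_2)\big)-\lambda_*\big(g(d_1)+bg(d_2)\big).$$

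It suffices to show that $G\ge-O(\varepsilon+\varepsilon_*)$. For far states this follows from (3.8). For near states with $\omega>\mu/2$ it follows from $\mu+\mu_*\le5\omega$.

In the remaining case we prove $G\ge0$. On $J(\tau)$ we have $\mu(\sigma)\in[\mu/2,3\mu/2]$. Thus $\lambda_*\le3\mu/L$, and (3.2) gives $-\theta'(\sigma)\ge3\mu\theta(\sigma)$. Since $b$ decreases, integration yields

$$|b\theta-b_*\theta_*|\ge3\mu|d_1|,\qquad|\theta-\theta_*|\ge3\mu|d_2|.$$

Therefore $\Gamma_i\ge6\mu d_i^2g(d_i)^2$. From $-g''(s)=2g(s)^2-8s^2g(s)^3$ and $h\le\frac12$ we obtain

$$\Gamma_2-h\mu g''(d_2)\ge\mu g(d_2)^2(2d_2^2+2h)\ge2h_0\mu g(d_2).$$

Take $\theta_0$ so small that $L_0^{1/5}\ge9/h_0$. Then

$$\frac G\mu\ge3g(d_1)\Big(2d_1^2g(d_1)-\frac1L\Big)+h_0b\,g(d_2).$$

If $d_1^2\ge1/L$, the bracket is nonnegative. If $d_1^2<1/L$, then $|d_1|\ge\frac34b|d_2|$ gives $d_2^2\le2L^{1/5}$, and so

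$$h_0b\,g(d_2)\ge\tfrac13h_0L^{-4/5}\ge3/L.$$

In both cases $G\ge0$. This proves (3.7).

**Step 4. The mapping.** Define

$$w_n=\frac{U(\tau_{n+1})-(1-c_n)U(\tau_n)-c_nU(\tau_n+m_n)}{c_n},\qquad u_{n,k}=U(\tau_n+k)+\frac k{m_n}w_n$$

for $0\le k\le m_n$. Then

$$u_{n+1,0}=(1-c_n)u_{n,0}+c_nu_{n,m_n}.\tag{3.9}$$

We apply Lemma 2.2 to the following pairs $(u,v)$, each of which has a time $\tau$ and a weight $\eta$.

- First kind: $(u_{n,k-1},u_{n,k})$ for $n\ge1$ and $1\le k\le m_n$, with $\tau=\tau_n+k$ and $\eta=\varepsilon(\tau)$.
- Second kind: $\big(tY(j),\,t(1-\lambda(j))Y(j+1)\big)$ for integers $j\ge0$ and $0\le t\le1$, with $\tau=j$ and $\eta=\varepsilon(j)+\theta(j)^2$.

We claim that each pair has a state $(Z,W)$ of the same kind and time such that

$$v=Z+O(\sqrt\eta),\qquad v-u=W+O(\eta),\qquad W=O(\sqrt\eta).\tag{3.10}$$

For the second kind this follows from $Y'=O(\theta)$, $Y''=O(\theta^2)$ and $\lambda=O(\theta)$.

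For the first kind, (3.2) and $DD'\lesssim1$ give

$$|b'|\le b^2\mu,\qquad|b''|\lesssim b(\mu^2+|\mu'|)\lesssim b\theta^2/D+\theta^{11/5}.$$

Differentiating $U$ twice and using $|\theta'|\lesssim\theta^{11/5}\lesssim b^2\theta^2$, we find

$$U''=-b\theta^2R+O(b^2\theta^2+b\theta^2/D).\tag{3.11}$$

On $I_n$ the functions $b,\theta,D$ are comparable to their values at $\tau$. The derivative of $b\theta^2R$ is $O(b\theta^3)$, so this vector varies on $I_n$ by $O(bD\theta^3)=O(b^2\theta^2)$. The remainder formula for linear interpolation gives

$$w_n=-\tfrac12(1-c_n)m_n^2\int_{I_n}U''\,d\nu_n$$

for a probability measure $\nu_n$. Consequently,

$$\frac{w_n}{m_n}=hb\mu R+O(b^2\mu+b\theta^2),\qquad h=\frac{(1-c_n)m_n}{2D(\tau)}\in\big[h_0,\tfrac12\big].$$

Moreover, $\|w_n\|\lesssim D^2b\theta^2\lesssim b\sqrt\mu$. Finally,

$$U(\tau)-U(\tau-1)=P'+bQ'+O(b^2\mu+b\theta^2),$$

and $W=O(b\theta)$. These estimates prove (3.10). They also show that $w_n\to0$.

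The vectors $Z$ and the weights $\eta$ are $O(1)$. By (3.7) and (3.10), any two pairs therefore satisfy

$$\big\langle v-v_*,(v-u)-(v_*-u_*)\big\rangle\le O(\eta+\eta_*).$$

Let $K$ be the closed convex hull of all the vectors $v$; it is bounded. Lemma 2.2 provides a firmly nonexpansive $S:H\to K$ and a constant $M_0=O(1)$ such that, for each pair,

$$\|Sx-v\|^2\le\|x-u\|^2+M_0\eta,\quad\forall x\in H.\tag{3.12}$$

**Step 5. Proof of (ii).** Start (2.3) at $x_1=u_{1,0}$. Applying (3.12) $m_n$ times gives

$$\|S^{m_n}x_n-u_{n,m_n}\|^2\le\|x_n-u_{n,0}\|^2+M_0\sum_{k=1}^{m_n}\varepsilon(\tau_n+k).$$

By (3.9) and convexity, the right side also bounds $\|x_{n+1}-u_{n+1,0}\|^2$. Summing and using (3.6), we obtain $\|x_n-U(\tau_n)\|\le\frac12$ for all $n$, provided $\theta_0$ is small. Thus $\langle x_n,P(\tau_n)\rangle\ge\frac12$. Since $P(\tau_n)\rightharpoonup0$, no subsequence of $\{x_n\}$ converges in norm.

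**Step 6. Proof of (i).** The mapping $S$ has a fixed point in $K$. Fix $z\in H$ and put $p_k=S^kz$. Then $p_k\rightharpoonup p\in\operatorname{Fix}(S)$, and $\|p_k-p\|$ decreases to some $\rho$. Hence $\|p_k\|^2\to\ell:=\|p\|^2+\rho^2$. Suppose that $\rho>0$.

For small $\theta_0$ we have $0<\lambda<1$, and (3.4) gives $\prod_{i\ge j}(1-\lambda(i))=0$ for every $j$. Apply (3.12) along the chain of pairs of the second kind that starts at $tY(j)$. This chain tends to $0$, so

$$\ell\le\|p_k-tY(j)\|^2+M_0\sum_{i\ge j}\big(\varepsilon(i)+\theta(i)^2\big)\tag{3.13}$$

for all $k$, $j$ and $t\in[0,1]$. The last sum tends to $0$ as $j\to\infty$, by (3.3) and (3.6).

We have $p_k\in K$ and $\langle p_k-p,p_k\rangle\to\rho^2$. So there are pairs whose second members $v_k$ satisfy

$$\langle p_k-p,v_k\rangle\ge\rho^2-o(1).$$

Let $j_k$ be the integer part of the time of the $k$th pair. The vectors $v$ with bounded time form a compact set, and $p_k-p\rightharpoonup0$. Hence $j_k\to\infty$. It follows that $v_k\rightharpoonup0$ and $\langle p_k,v_k\rangle\ge\rho^2-o(1)$. We claim that

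$$\langle p_k,Y(j_k)\rangle\ge\rho^2-o(1).\tag{3.14}$$

For pairs of the second kind this holds because $v_k=t_kY(j_k+1)$ with $t_k\in[0,1]$, and $Y'\to0$. For pairs of the first kind, $v_k-P(j_k)\to0$. Since $g>0$, every $x\in K$ satisfies

$$\langle x,Q(j)\rangle\ge-\sup_n|\langle w_n,Q(j)\rangle|.$$

The right side tends to $0$ as $j\to\infty$, because $w_n\to0$ and $Q(j)\rightharpoonup0$. Thus (3.14) holds in this case too.

Put $j=j_k$ in (3.13) and let $k\to\infty$. Since $\|Y\|^2=2$, we get

$$\ell\le\ell-2t\rho^2+2t^2,$$

which is false for small $t>0$. Hence $\rho=0$, and (i) follows. □

**Remark 3.2** The mapping $S$ depends on $\{c_n\}$ and $\{m_n\}$. Unboundedness of $\{m_n\}$ is what allows $\int D\theta^2=\infty$ and $\int\theta^2<\infty$ to hold together in (3.3).

The next theorem shows that unboundedness is necessary. It is a comparison result in the spirit of [10, 11].

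**Theorem 3.3** *Let $S:C\to C$ be firmly nonexpansive, and suppose that $\{S^kz\}$ converges in norm for every $z\in C$. Let $m_n\le M$ for all $n$, and let $c_n\in[0,1]$ with $\sum c_n=\infty$. Then every sequence* (2.3) *converges in norm to a fixed point of $S$.*

*Proof* Fix $p\in\operatorname{Fix}(S)$. Firm nonexpansiveness and the Cauchy–Schwarz inequality give

$$\|x-S^mx\|^2\le M\big(\|x-p\|^2-\|S^mx-p\|^2\big),\quad m\le M.\tag{3.15}$$

Put $a_n=x_n-S^{m_n}x_n$. By (3.15) and convexity, $\|x_n-p\|$ is nonincreasing and $\sum c_n\|a_n\|^2<\infty$.

Let $\xi_n$ be independent Bernoulli variables with means $c_n$. Fix $N$ and define

$$X_N=x_N,\qquad X_{n+1}=S^{\xi_nm_n}X_n,\qquad\hat a_n=X_n-S^{m_n}X_n.$$

By (3.15), $\sum_{n\ge N}c_n\mathbb E\|\hat a_n\|^2\le M\|x_1-p\|^2$. Conditionally on $X_n$, the vector $X_{n+1}$ has mean $X_n-c_n\hat a_n$ and variance $c_n(1-c_n)\|\hat a_n\|^2$. Nonexpansiveness gives

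$$\|x_{n+1}-(X_n-c_n\hat a_n)\|^2\le\|x_n-X_n\|^2-c_n(1-c_n)\|a_n-\hat a_n\|^2.$$

Adding the variance, we find

$$\mathbb E\|x_{n+1}-X_{n+1}\|^2\le\mathbb E\|x_n-X_n\|^2+2c_n\|a_n\|\,\mathbb E\|\hat a_n\|.$$

Almost surely $\sum\xi_n=\infty$, so $X_n$ converges boundedly to $q_N=\lim_kS^kx_N\in\operatorname{Fix}(S)$. Summation yields

$$\limsup_{n\to\infty}\|x_n-q_N\|^2\le2\sqrt M\,\|x_1-p\|\Big(\sum_{i\ge N}c_i\|a_i\|^2\Big)^{1/2}.$$

The right side tends to $0$ as $N\to\infty$. Hence $\{x_n\}$ is Cauchy, and its limit lies in the closed set $\operatorname{Fix}(S)$. □

In particular, every Mann iteration with parameters in $[0,1]$ and divergent sum converges in norm for the mapping of Theorem 3.1. The two theorems also give an exact criterion.

**Corollary 3.4** *Let $H$ be infinite-dimensional, let $\{c_n\}$ satisfy* (2.2), *and let $m_{n+1}-m_n\in\{0,1\}$. The following are equivalent:*

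(a) *whenever $S:H\to H$ is firmly nonexpansive and all its Picard orbits converge in norm, all sequences* (2.3) *converge in norm;*

(b) *$\{m_n\}$ is bounded.*

Thus norm convergence theorems for Mann's iteration do not transfer to (1.1) by a general comparison. The theorem of Baillon, Bruck and Reich [8] for odd mappings does have an analogue, which we prove directly. We use their device of estimating $\|x+y\|$. We combine it with two backward random paths, an idea used for the ordinary Mann iteration by Cominetti, Soto and Vaisman [14]. Since the exponents on the two paths differ, we cancel only their common part at each stage.

**Theorem 3.5** *Let $S:C\to C$ be odd and nonexpansive, and let $\{c_n\}$ satisfy* (2.2). *Then every sequence*

$$x_{n+1}=(1-c_n)x_n+c_nS^nx_n,\quad n\ge n_0,$$

*converges in norm to a fixed point of $S$.*

*Proof* Put $\rho_n=\|x_n-S^nx_n\|$. Since $S0=0$,

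$$\|x_{n+1}\|^2\le\|x_n\|^2-c_n(1-c_n)\rho_n^2.$$

So $\|x_n\|$ decreases to some $d$, and $\rho_n\to0$. Furthermore,

$$\|x_{n+1}-Sx_{n+1}\|\le\rho_{n+1}+\|S^nx_{n+1}-x_{n+1}\|\le\rho_{n+1}+\rho_n\to0.\tag{3.16}$$

Fix $M>N\ge n_0$. For $N\le i<M$, let $\xi_i,\xi_i'$ be independent Bernoulli variables with mean $c_i$. We move two markers $(n,k)$ and $(n',k')$, both starting at $(M,0)$, and follow

$$\Phi=\|S^kx_n+S^{k'}x_{n'}\|.$$

Stop as soon as one marker equals $(N,0)$. Until then, apply the first of the following rules that is available.

1. If $k=0$, replace $(n,k)$ by $(n-1,(n-1)\xi_{n-1})$.
2. If $k'=0$, replace $(n',k')$ by $(n'-1,(n'-1)\xi'_{n'-1})$.
3. Subtract $\min\{k,k'\}$ from both $k$ and $k'$.

The first two rules reveal an unused variable and, by convexity, do not decrease the conditional expectation of $\Phi$. The third does not decrease $\Phi$, because $\|Sx+Sy\|\le\|x+y\|$. The number of moves is bounded. If $(j,l)$ is the other marker when the process stops, then $l\le j$ and

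$$2d\le2\|x_M\|\le\mathbb E\|x_N+S^lx_j\|.\tag{3.17}$$

Every move preserves the difference

$$\Big(k+\sum_{i=N}^{n-1}i\xi_i\Big)-\Big(k'+\sum_{i=N}^{n'-1}i\xi_i'\Big).$$

Its initial value is $\Sigma_M=\sum_{i=N}^{M-1}i(\xi_i-\xi_i')$, so $|\Sigma_M|\le j^2$. The summands of $\Sigma_M$ are centered and bounded by $M$, and its variance has order $M^3$. By the central limit theorem, $|\Sigma_M|\to\infty$ in probability as $M\to\infty$. Hence $j\to\infty$ in probability.

By (3.17), there are therefore deterministic points $v_i=S^{l_i}x_{j_i}$ with $j_i\to\infty$ and $\liminf\|x_N+v_i\|\ge2d$. Since $\limsup\|v_i\|\le d$, the parallelogram law gives

$$\limsup_{i\to\infty}\|x_N-v_i\|^2\le2(\|x_N\|^2-d^2).$$

By (3.16), $v_i-Sv_i\to0$. So any weak cluster point $q_N$ of $\{v_i\}$ is a fixed point of $S$. For $n\ge N$ we obtain

$$\|x_n-q_N\|^2\le\|x_N-q_N\|^2\le2(\|x_N\|^2-d^2).$$

Letting $N\to\infty$ shows that $\{x_n\}$ converges in norm to a point of $\operatorname{Fix}(S)$. □

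We now return to (1.1). A fixed point problem can be given to this algorithm either through $S$ or through the variational inequality. The choice can decide whether the convergence holds in norm.

**Corollary 3.6** *Let $C=H$ be infinite-dimensional, let $F=0$ and $A=0$, and let $\{\alpha_n\},\{\alpha_n'\},\{\alpha_n''\},\{\beta_n\}$ be admissible. There is a firmly nonexpansive $T:H\to H$ with a fixed point for which the following hold. In both cases the solution set is $\operatorname{Fix}(T)$.*

(a) *For $S=T$ and $B=0$, some bounded sequence* (1.1) *with $e_n=x_n$ has no norm convergent subsequence.*

(b) *For $S=I$, $B=I-T$ and $0<\inf s_n\le\sup s_n\le1$, every sequence* (1.1) *with bounded $\{e_n\}$ converges in norm.*

*Proof* Take $T$ from Theorem 3.1 with $m_n=n$ and $c_n=\alpha_n'(1-\beta_n)$. Then (a) follows from (2.1). In (b), $B$ is $1$-inverse-strongly monotone and

$$x_{n+1}=(1-\alpha_n's_n)x_n+\alpha_n's_nTx_n+\alpha_n''(e_n-x_n).$$

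The sequence is bounded by [1, Theorem 3.1], so the last term is summable in norm. Apply Theorem 3.3 with $m_n=1$, and then Lemma 2.3. □

In the same way, (2.1), Theorem 3.5 and Lemma 2.3 give our last result.

**Corollary 3.7** *Let $S:C\to C$ be odd and nonexpansive, and let $F=0$ and $A=B=0$. For admissible control sequences and bounded $\{e_n\}\subset C$, every sequence* (1.1) *converges in norm to a fixed point of $S$.*

We do not know whether Corollary 3.7 extends to all odd asymptotically strict pseudocontractions with $\sum(k_n-1)<\infty$.

## References

1. Hao, Y: Weak convergence theorems of a hybrid algorithm in Hilbert spaces. J. Inequal. Appl. **2014**, 378 (2014)
2. Schu, J: Weak and strong convergence to fixed points of asymptotically nonexpansive mappings. Bull. Aust. Math. Soc. **43**, 153-159 (1991)
3. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. **68**, 2828-2836 (2008)
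4. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
5. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
6. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715-738 (2004)
7. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
8. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houst. J. Math. **4**, 1-9 (1978)
9. Bartz, S, Bauschke, HH, Gao, Y: Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817 (2025)
10. Passty, GB: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houst. J. Math. **7**, 103-110 (1981)
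11. Peypouquet, J, Sorin, S: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113-1163 (2010)
12. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
13. Bauschke, HH: Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings. Proc. Am. Math. Soc. **135**, 135-139 (2007)
14. Cominetti, R, Soto, JA, Vaisman, J: On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. **199**, 757-772 (2014)
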